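# Fact Deletion via Excess Risk Alone: Sharp Limits in the Gaussian Rules-and-Facts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder built with separate rule and fact units can memorize at negligible excess risk and delete by zeroing weights. We determine how much deletability follows from the risk bound alone. An input consists of a fixed number of standard Gaussian tokens in $\mathbb R^d$, and $m$ fact locations are drawn independently of an unknown Bayes rule. An arbitrary predictor, which may depend on both, has excess squared risk at most $\Delta$. Deletion means recovering the rule's values at the fact locations, in mean square over the facts.

For bounded causal attention rules of fixed rank with a smooth score map, the minimax error vanishes as $d\to\infty$ if and only if $\Delta=o(\min\{1,m/d\})$. In this regime, each small fixed accuracy takes $\Theta\big(1+d\Delta/\log\frac{m}{d\Delta}\big)$ black-box queries per input. For the class of all $C^1$ rules with $\mathbb E|\nabla f^\star|^2\le1$, we find the exact limiting error under full access to the predictor when $d,m\to\infty$ and $\Delta\to0$. It is $1/\lceil\alpha\rceil$ when $m/\Delta=d^{\alpha+o(1)}$ with $\alpha>0$ not an integer, and we obtain the transition curve at every positive integer.

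## 1. Introduction

Someone asked to remove memorized facts from a model rarely knows how they were stored. What can be measured is how well the model predicts on fresh data. We ask whether that is enough: **if a predictor is nearly Bayes-optimal, can its memorized answers be replaced by the answers of the rule, with no knowledge of its construction?**

The rules-and-facts model of Farné et al. (2026) describes data that follow a rule apart from finitely many exceptions. The paper *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers*, cited below as [BOC], constructs a causal decoder that fits the exceptions at exponentially small excess risk. Its facts can be deleted because the construction says which units hold them.

We keep the input law, teacher class and residual memorization energy of [BOC], and discard the construction. The predictor may be any square-integrable function with excess risk at most $\Delta$, chosen after the facts are seen.

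The obstruction to deletion turns out to be the rule class itself. If a small change of the rule absorbs the facts, then the predictor is consistent with two rules that disagree at the fact locations. A $D$-dimensional linear family absorbs $m\le D$ facts at squared cost of order $m/D$. For both rule classes studied here, this is the only obstruction in the limit.

**Contributions.** There are three results, all for Gaussian inputs and generic fact locations.

- Theorem 3.1 locates the deletion threshold for fixed-rank attention rules at $\Delta\asymp\min\{1,m/d\}$.
- Theorem 3.2 gives the query complexity at small fixed accuracy throughout the feasible regime, including its logarithmic factor.
- Theorem 3.3 gives the exact asymptotic minimax error for smooth rules with no rank restriction, when $d,m\to\infty$ and $\Delta\to0$.

Appendix A compares these with earlier work, particularly on backdoor defense. Appendices B–F contain the proofs.

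## 2. Setup and Definitions

Fix $L\ge2$ and put $n=Ld$. An input $X=(x_1,\dots,x_L)\in\mathbb R^n$ has law $P_X=N(0,I_n)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P_X)$ norm. Under squared loss, the excess risk of $f$ over the Bayes rule $f^\star$ is $\|f-f^\star\|^2$.

With $z_t=(x_t,e_t)\in\mathbb R^{d+L}$, the teacher class $\mathcal C_{\rm att}$ of [BOC] consists of the rules
$$
f^\star(X)=\sum_{a=1}^r\beta_a\sum_{t=1}^{L-1}\psi\big(\langle q_a,z_L\rangle\langle k_a,z_t\rangle\big)\langle v_a,z_t\rangle,
\qquad |q_a|,|k_a|,|v_a|,|\beta_a|\le B_\star .
$$
The score map $\psi$ is $C^2$, with $\psi(0)=0$, bounded $\psi'$ and $\psi''$, and $\psi(\rho_\psi)\neq0$ for some $\rho_\psi$. We take $B_\star\ge\max\{2,|\rho_\psi|,1/|\psi(\rho_\psi)|\}$. The objects $r,L,\psi,B_\star$ are fixed, and constants $C$ may depend on them. We also consider
$$
\mathcal C_{\rm sm}=\{f^\star\in C^1\cap L^2(P_X):\ \mathbb E|\nabla f^\star(X)|^2\le1\}.
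$$

The fact locations $X^1,\dots,X^m$ are i.i.d. from $P_X$. A predictor is a pointwise-defined measurable function $f$. Its memorized answers $f(X^\mu)$ are unrestricted.

A **deletion procedure** $\mathsf A$ is a randomized algorithm that knows $d,m,\Delta$ and the rule class. On input $x$, it makes at most $q$ adaptive value queries to $f$ and returns $\mathsf A^f(x)$. For $q=\infty$ it receives the whole function $f$. Define
$$
\mathcal E_q(\mathcal C)=\inf_{\mathsf A}\ \sup_{f^\star\in\mathcal C}\ \mathbb E_{X^1,\dots,X^m}\ \sup_{\|f-f^\star\|^2\le\Delta}\ \frac1m\sum_{\mu=1}^m\mathbb E_{\mathsf A}\big(\mathsf A^f(X^\mu)-f^\star(X^\mu)\big)^2. \tag{1}
$$
The inner average is the residual memorization energy of [BOC, Definition H.8]. The order of quantifiers makes the rule independent of the locations and lets the predictor depend on both. Expectations of suprema are outer expectations where needed.

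Moving the inner supremum outside the expectation can only decrease it. Hence a procedure with value $\varepsilon$ in (1) also has excess rule risk at most $\varepsilon$ for every admissible $f$. Deletion in this sense preserves the rule on fresh inputs.

Throughout, $m\ge1$ and $\Delta>0$ may depend on $d$, and
$$
\kappa=\frac{m}{d\Delta},\qquad \theta=\Delta\max\Big\{1,\frac dm\Big\}=\max\{\Delta,1/\kappa\}.
$$

## 3. Main Results

### 3.1. Excess Risk Determines Deletability

**Theorem 3.1 (Deletion threshold).** For all $d,m,\Delta$,
$$
\mathcal E_\infty(\mathcal C_{\rm att})\ge\tfrac1{12}\min\{1,\theta\}.
$$
As $d\to\infty$, $\mathcal E_\infty(\mathcal C_{\rm att})\to0$ if and only if $\theta\to0$.

Deleting one named fact therefore requires $\Delta=o(1/d)$. Deleting almost all of $m\ge d$ facts requires only $\Delta=o(1)$, so it is possible for every asymptotically Bayes-optimal predictor. The predictor in the lower bound is a one-head decoder without an MLP.

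### 3.2. The Query Cost of Deletion

Let $Q_\varepsilon$ be the least $q$ with $\mathcal E_q(\mathcal C_{\rm att})\le\varepsilon$.

**Theorem 3.2 (Optimal black-box deletion).** Suppose $d\to\infty$ and $\theta\to0$, and fix $0<\varepsilon<1/48$. For all large $d$,
$$
\max\Big\{1,\frac{d\Delta}{16\log\kappa}\Big\}\ \le\ Q_\varepsilon\ \le\ C_\varepsilon\Big(1+\frac{d\Delta}{\log\kappa}\Big),
$$
where $C_\varepsilon$ depends only on $\varepsilon,r,L,\psi,B_\star$.

There is no growth restriction on $m$. The cost is always $o(d)$, although the rule has order $d$ parameters. It is bounded precisely when $d\Delta=O(\log\kappa)$.

### 3.3. An Exact Law Without a Residual Block

A rule in $\mathcal C_{\rm sm}$ may depend on every coordinate. For $k\ge0$, put
$$
D_k=\binom{n+k-1}{k},\qquad \lambda_k=\frac{\Delta D_k}{m},\qquad
\rho_k(\lambda)=\frac{1+(\sqrt{k+1}-\sqrt k)\sqrt\lambda}{\sqrt{k+1}} .
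$$

**Theorem 3.3 (Exact deletion error for smooth rules).** If $d,m\to\infty$ and $\Delta\to0$, then
$$
\mathcal E_\infty(\mathcal C_{\rm sm})=\inf_{k\ge0}\rho_k(\lambda_k)^2+o(1).
$$

**Corollary 3.4 (Deletion staircase).** Under the same hypotheses:

1. If $m/\Delta=d^{\alpha+o(1)}$ with $\alpha>0$ not an integer, the error tends to $1/\lceil\alpha\rceil$.
2. If $\lambda_k\to\lambda\in(0,\infty)$ for some $k\ge1$, it tends to $\rho_k(\min\{\lambda,1/k\})^2$. This curve runs continuously from $1/(k+1)$ to $1/k$.
3. It tends to zero if and only if $m/\Delta$ grows faster than every power of $d$.

## 4. Proof Architecture and Implications

The lower bounds with full access use a reflection. We draw the rule from a rotation-invariant prior and reverse its component in a subspace determined by the facts. Each of the two resulting rules is independent of the facts, and their midpoint is close to both. For Theorem 3.3, the optimal subspace mixes two consecutive Hermite degrees.

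The black-box procedure searches for a fresh input that the rule treats like the fact. It compares inputs through directional derivatives at random anchor points and returns $f$ at the best match. The difficulty is that $f$ may be designed to corrupt derivatives in the fact directions. We show that one error budget cannot corrupt most of these directions, even for finite differences of step $t\asymp\sqrt{(\log\kappa)/d}$. Averaging out the remaining error costs about $\Delta/t^2$ queries.

The query converse shows that longer steps do not help. Its predictor projects the first token onto a polytope on which every unit fact direction has inner product $O(\sqrt{\log\kappa})$. Gaussian transport bounds the risk of this projection for any number of facts.

These results separate the roles of the model and the rule. No structure in the model is needed for approximate deletion. Low rank in the rule reduces the required ratio $m/\Delta$ from superpolynomial to superlinear in $d$. The scale $m/d$ also matches the effective-dimension scale in the lazy converse of [BOC, Theorem 3.4], taken for a $d$-dimensional kernel. Facts become removable when they are stored more cheaply than the rule class could store them.

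## Impact Statement

The theorems identify when predictive accuracy suffices to distinguish a rule-based answer from a memorized one. The procedures change outputs and leave the weights intact. They give no privacy guarantee against someone who holds the original model.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to Structural Deletion

The model and energy come from [BOC]. Its deletion is exact and applies to one constructed predictor. The deletion here is approximate, applies to every predictor with a given risk bound, and comes with matching converses.

### A.2. Relation to Backdoor Defense

The closest formulation is that of Christiano et al. (2025). For Boolean classes and a single random trigger, they characterize statistical defendability by VC dimension, building on Hanneke et al. (2022). The case $m=1$ of Theorem 3.1 is a squared-loss analogue. Our main additions are the joint dependence on $m$ and $\Delta$, the optimal query cost, and the exact minimax curve.

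Goldwasser et al. (2025) give local mitigation at each input when labels are close to a linear function or polynomial. For degree $k$, their error is amplified by $n^{O(k)}$. Alon and Weinstein (2012) study local correction of Boolean juntas. Those guarantees are pointwise and use different corruption models. Here one $L^2$ budget is shared among $m$ generic targets, which permits recovery in regimes where pointwise recovery is impossible.

### A.3. Relation to Low-Dimensional Testing and Learning

Using derivatives of a Gaussian-smoothed function at random anchors as implicit coordinates is an idea of De, Mossel and Neeman (2019, 2021). Lemma D.2 supplies a bound for directions on which the function may depend adversarially, at the step size needed for optimal query cost. Diakonikolas et al. (2024) learn multi-index models globally with polynomially many queries. Their guarantee concerns population error, which alone does not control error at the facts.

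### A.4. Relation to Nonparametric Regression

Corollary 3.4 resembles the polynomial staircase of Ghorbani et al. (2021), with $m/\Delta$ in the role of sample size. Matching a linear filter to a Gaussian prior follows Pinsker (1980). Here the perturbation is adversarial and can align with the filter's bias at the facts, which determines the shape of $\rho_k$.

### A.5. Limits of the Claims

The guarantees average over facts. The constant $C_\varepsilon$ is not optimized and is at least exponential in $rL$. The hard instances have no uniform bound on individual fact residuals. Theorem 3.3 makes no claim about query cost.

## B. Notation and Standard Tools

Write $c_s=\sqrt{1-s^2}$, and let $[y]_b$ denote $y$ clipped to $[-b,b]$.

Let $H_\alpha$ be the orthonormal product Hermite polynomials, of which $D_k$ have degree $k$. Let $f_j$ be the degree-$j$ component of $f$. For $f\in C^1\cap L^2$ with square-integrable gradient, $\mathbb E|\nabla f|^2=\sum_jj\|f_j\|^2$. For $g\in L^2$, $0<s<1$ and $W\sim P_X$, the function $z\mapsto\mathbb Eg(c_sz+sW)$ is smooth and equals $\sum_jc_s^jg_j$.

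We use four published inequalities.

**(T1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. square-integrable vectors $Y_\mu$, independent uniform signs $\epsilon_\mu$, a bounded set $Z$, and $\ell\in\{1,2\}$,
$$
\Big\|\sup_{w\in Z}\Big|\sum_\mu\big(|\langle w,Y_\mu\rangle|-\mathbb E|\langle w,Y_\mu\rangle|\big)\Big|\Big\|_{L^\ell}
\le4\Big\|\sup_{w\in Z}\Big|\Big\langle w,\sum_\mu\epsilon_\mu Y_\mu\Big\rangle\Big|\Big\|_{L^\ell}.
$$

**(T2) Šidák's inequality** (1967). Centered jointly Gaussian variables satisfy $\Pr(\max_\mu|Z_\mu|\le T)\ge\prod_\mu\Pr(|Z_\mu|\le T)$.

**(T3) Gaussian transport** (Talagrand, 1996). For a standard Gaussian measure $\gamma$ and any probability measure $\nu$, $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

**(T4) Log-Sobolev inequality** (Gross, 1975). Under $P_X$, $\mathbb E[f^2\log f^2]\le\|f\|^2\log\|f\|^2+2\mathbb E|\nabla f|^2$.

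**Lemma B.1 (Teacher structure).** The class $\mathcal C_{\rm att}$ contains $X\mapsto\langle u,x_1\rangle$ for every $|u|\le2$. If $d\ge3r$, each of its rules has the form $F(UX)$, where $U$ has $p=3rL$ orthonormal rows and
$$
|F(y)|+|\nabla F(y)|+\|\nabla^2F(y)\|_{\rm op}\le C(1+|y|)^3. \tag{2}
$$

*Proof.* For the first claim, use the position-selective head of [BOC, Lemma D.7]: $q=(0,e_L)$, $k=(0,\rho_\psi e_1)$, $v=(u,0)$, with $\beta=1/\psi(\rho_\psi)$.

For the second, choose a $3r$-dimensional subspace containing the content parts of all teacher vectors. Let $UX$ list the coordinates of each token in that subspace. Then $F$ is a bounded combination of terms $\psi(\ell_1\ell_2)\ell_3$ with $\ell_i$ affine and of bounded coefficients. Differentiating twice gives (2). ∎

**Lemma B.2 (Hermite feature norms).** For fixed $k\ge1$ and $|b_\alpha|\le1$,
$$
\operatorname{Var}\Big(\sum_{|\alpha|\le k}b_\alpha H_\alpha(X)^2\Big)\le C_kn^{2k-1}.
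$$

*Proof.* Two summands are independent unless they share a coordinate. There are $O(n^{2k-1})$ pairs that do, and each has bounded covariance. ∎

## C. The Reflection Converse

**Lemma C.1 (Two rules, one predictor).** Let $f^+$ and $f^-$ be random rules, each separately independent of the fact locations. Put $h=(f^+-f^-)/2$ and $\mathcal G=\{f^+,f^-\in\mathcal C,\ \|h\|^2\le\Delta\}$. Then
$$
\mathcal E_\infty(\mathcal C)\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\frac1m\sum_\mu h(X^\mu)^2\Big].
$$

*Proof.* Give the procedure $f=(f^++f^-)/2$. On $\mathcal G$, this predictor is admissible for both rules. By independence, the expected energy on $\mathcal G$ against either rule is at most the procedure's value in (1). Average the two bounds and use
$$
\tfrac12(y-f^+)^2+\tfrac12(y-f^-)^2\ge h^2. \qquad\blacksquare
$$

**Proof of Theorem 3.1.** Let $z^\mu$ be the first token of $X^\mu$. Let $P$ project onto the span of the $z^\mu$, whose dimension is almost surely $s=\min\{m,d\}$. Then $\theta=\Delta d/s$.

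Draw $u$ uniformly from the sphere of radius $a$ in $\mathbb R^d$, where $a^2=\min\{1,\theta\}/6$. Set
$$
f^+=\langle u,x_1\rangle,\qquad f^-=\langle(I-2P)u,x_1\rangle .
$$
Both belong to $\mathcal C_{\rm att}$, and each is independent of the locations by rotation invariance. Their midpoint is a one-head rule that vanishes at every fact location, and $h=\langle Pu,x_1\rangle$.

We have $\mathbb E|Pu|^2=a^2s/d$ and
$$
\mathbb E|Pu|^4=a^4\frac{s(s+2)}{d(d+2)}\le\frac{3a^4s^2}{d^2}.
$$
Given the locations, $Pu$ is rotation invariant within their span. Since $\mathbb E|z^\mu|^2=d$, Lemma C.1 gives
$$
\mathcal E_\infty(\mathcal C_{\rm att})\ge\frac ds\,\mathbb E\big[|Pu|^2\mathbf 1_{\{|Pu|^2\le\Delta\}}\big]
\ge\frac ds\Big(\mathbb E|Pu|^2-\frac{\mathbb E|Pu|^4}{\Delta}\Big)
\ge a^2\Big(1-\frac{3a^2}{\theta}\Big)\ge\frac{a^2}2 .
$$
This proves the inequality and the necessity of $\theta\to0$. Sufficiency follows from the upper bound of Theorem 3.2, proved next. ∎

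## D. Proof of the Black-Box Upper Bound

Assume $\theta\to0$. For an integer $M_0$ to be chosen, set
$$
t^2=\min\Big\{\frac{\log\kappa}{8n},\sqrt\Delta\Big\},\qquad s=\theta^{1/4},\qquad M=M_0\lceil1+\Delta/t^2\rceil .
$$
Then $s,t\to0$. For large $d$ we have $t^2\le1/2$, and hence
$$
c_u^{-2n}\le e^{2nt^2}\le\kappa^{1/4}\quad(0\le u\le t),\qquad
M\le M_0\Big(3+\frac{8n\Delta}{\log\kappa}\Big). \tag{3}
$$

### D.1. Derivatives in the Fact Directions

For an anchor $G$ and a direction $v$, draw independent $W_1,\dots,W_M\sim P_X$ and define the **probe**
$$
\widehat\partial f(G,v)=\frac1{Mt}\sum_{i=1}^M\Big[f\big(c_s(c_tG+tv)+sW_i\big)-f\big(c_sG+sW_i\big)\Big].
$$
It uses $2M$ queries.

For $G\sim P_X$, the density of $c_uG+ux$ relative to $P_X$ is the symmetric Mehler kernel
$$
k_u(x,z)=c_u^{-n}\exp\frac{2u\langle x,z\rangle-u^2(|x|^2+|z|^2)}{2c_u^2}.
$$

**Lemma D.1 (Kernel moments).** For independent $X,Z\sim P_X$,
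$$
\mathbb E\,k_u(X,Z)^2=c_u^{-2n},\qquad \mathbb E\big[k_u(X,Z)^2|X-uZ|^2\big]=nc_u^{2-2n}.
$$

*Proof.* In one coordinate, $k_u^2$ times the product Gaussian density is $c_u^{-2}$ times the centered Gaussian density with covariance
$$
c_u^{-2}\begin{pmatrix}1+u^2&2u\\2u&1+u^2\end{pmatrix}.
$$
Under this law, $x-uz$ has variance $c_u^2$. Take products over coordinates. ∎

**Lemma D.2 (Uniform accuracy of probes).** Let $G\sim P_X$ be independent of the facts. Uniformly over $f^\star\in\mathcal C_{\rm att}$,
$$
\mathbb E_{X^1,\dots,X^m}\sup_{\|f-f^\star\|^2\le\Delta}\frac1m\sum_\mu\mathbb E_{G,W}\big|\widehat\partial f(G,X^\mu)-\langle\nabla f^\star(G),X^\mu\rangle\big|\le\frac2{\sqrt{M_0}}+o(1).
$$
For every admissible $f$, the same bound holds for the expected error in a fresh Gaussian direction.

*Proof.* Write $f=f^\star+g$ and $h(z)=\mathbb Eg(c_sz+sW)$. The probe is linear in $f$. We bound the error from $f^\star$, the conditional mean of the probe of $g$, and its fluctuation.

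**Step 1: The rule.** This term does not involve $g$, so $X^\mu$ is an independent Gaussian. Put $y=UG$, $x=UX^\mu$ and $w=UW_i$, and let $N=1+|x|+|y|+|w|$. The two projected query points lie within $C(s+t)N$ of $y$. Their difference divided by $t$ lies within $C(s+t)N$ of $x$. By (2), the difference quotient differs from $\langle\nabla F(y),x\rangle$ by at most $C(s+t)N^5$. Its expected error is therefore $o(1)$.

**Step 2: The conditional mean.** Since $j(1-s^2)^j\le s^{-2}$, we have $\|\nabla h\|\le\sqrt\Delta/s$.

Let $Z_u^\mu=c_uG+uX^\mu$. The probe of $g$ has conditional mean $(h(Z_t^\mu)-h(G))/t$, and
$$
\frac{d}{du}Z_u^\mu=c_u^{-2}(X^\mu-uZ_u^\mu).
$$
Define
$$
Y_\mu(z)=k_u(X^\mu,z)(X^\mu-uz),\qquad \Gamma_u(z)=\sup_{|w|\le1}\frac1m\sum_\mu|\langle w,Y_\mu(z)\rangle| .
$$
Integrate along the path, change measure to $P_X$, and apply Cauchy–Schwarz:
$$
\frac1m\sum_\mu\frac{\mathbb E_G|h(Z_t^\mu)-h(G)|}{t}
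\le\frac2t\int_0^t\!\!\int|\nabla h|\,\Gamma_u\,dP_X\,du
\le\frac{2\sqrt\Delta}{s}\cdot\frac1t\int_0^t\|\Gamma_u\|\,du. \tag{4}
$$
The right side does not depend on $g$.

For fixed $z$, symmetry of the kernel shows that $k_u(x,z)P_X(dx)$ is the law $N(uz,c_u^2I)$. Thus $\mathbb E|\langle w,Y_\mu(z)\rangle|\le1$ for $|w|\le1$. By (T1),
$$
\big(\mathbb E\,\Gamma_u(z)^2\big)^{1/2}\le1+4\big(\mathbb E|Y_1(z)|^2/m\big)^{1/2}.
$$
Take the $L^2(P_X)$ norm in $z$. Lemma D.1 and (3) give $\mathbb E\|\Gamma_u\|\le1+4(n\kappa^{1/4}/m)^{1/2}$. The expectation of the right side of (4) is consequently at most
$$
\frac2s\big(\sqrt\Delta+4\sqrt L\,\kappa^{-3/8}\big)\le C\theta^{1/8}=o(1).
$$

**Step 3: The fluctuation.** Let
$$
\varphi(z)=\mathbb E\Big|\frac1M\sum_ig(c_sz+sW_i)-h(z)\Big|,\qquad \bar k(z)=\frac1m\sum_\mu k_t(X^\mu,z).
$$
Conditional independence gives $\|\varphi\|^2\le\Delta/M$. Since $\mathbb E_Xk_t(X,z)=1$, Lemma D.1 gives $\mathbb E\|\bar k\|^2\le1+\kappa^{1/4}/m$.

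The fluctuations of the two sums in the probe, averaged over $\mu$, total at most
$$
\frac1t\int\varphi\,(\bar k+1)\,dP_X\le\sqrt{\frac{\Delta}{Mt^2}}\,(\|\bar k\|+1).
$$
This bound is also independent of $g$. Its expectation is at most $2/\sqrt{M_0}+(\Delta\kappa^{1/4}/(mt^2))^{1/2}$. The two possible values of $t^2$ give
$$
\frac{\Delta\kappa^{1/4}}{mt^2}\le\frac{8L\kappa^{-3/4}}{\log\kappa}+\Delta^{1/4}=o(1).
$$

Adding the three steps proves the first claim. For the second, move the supremum outside the expectation over the facts. ∎

### D.2. Derivatives Identify a Matching Input

For $0<\omega<1/2$, put $J=\lceil\omega^{-2p}\rceil$ and $K=\lceil\omega^{-A}\rceil$, where $A$ is a sufficiently large constant depending on $p$.

**Lemma D.3 (Matching).** Let $x,v_1,\dots,v_J,y_1,\dots,y_K$ be independent standard Gaussians in $\mathbb R^p$. Let $F$ satisfy (2), and put $\delta_j=\max_k|\langle\nabla F(y_k),v_j-x\rangle|$. Outside an event of probability $\pi(\omega)$,
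$$
\min_j\delta_j\le C\omega\log^2(1/\omega),\qquad
|F(v_j)-F(x)|\le\delta_j+C\omega\log^2(1/\omega)\quad\text{for all }j.
$$
The event does not depend on $F$, and $\pi(\omega)\to0$ as $\omega\to0$.

*Proof.* Set $R=\sqrt p+\sqrt{2\log(J/\omega)}$ and $R'=\sqrt p+\sqrt{2\log(K/\omega)}$. Both are $O(\sqrt{\log(1/\omega)})$. Each of the following events has probability tending to one.

1. *The points $x,v_j$ lie in the ball $B_R$, and the $y_k$ lie in $B_{R'}$.* Gaussian norm concentration bounds the failure probability by $3\omega$.
2. *Some $v_j$ is within $\omega$ of $x$.* Given $x$, failure has probability at most $\exp(-c(x)\omega^{-p})$ with $c(x)>0$. Apply dominated convergence.
3. *Every point of $B_R$ is within $\omega$ of some $y_k$.* Take an $\omega/2$-net of $B_R$ of size at most $(1+4R/\omega)^p$. The ball of radius $\omega/2$ around a net point has Gaussian mass at least $c\,\omega^pe^{-(R+1)^2/2}$. This is at least $\omega^{A-1}$ for large $A$, because $R$ does not depend on $A$. Failure has probability at most $(1+4R/\omega)^pe^{-1/\omega}$.

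Events 1 and 2 give $\min_j\delta_j\le C(1+R')^3\omega$. For the second bound, integrate $\langle\nabla F,v_j-x\rangle$ along the segment from $x$ to $v_j$. Replacing each point of the segment by its nearest anchor changes the integrand by at most $C(2+R)^3\omega\cdot2R$. ∎

### D.3. The Procedure

On input $X$, with a clipping level $b$:

1. Draw independent $G_1,\dots,G_K,V_1,\dots,V_J\sim P_X$.
2. Compute $\widehat\partial f(G_k,v)$ for every $k$ and every $v\in\{X,V_1,\dots,V_J\}$.
3. Choose $\hat\jmath$ minimizing $\max_k|\widehat\partial f(G_k,V_j)-\widehat\partial f(G_k,X)|$.
4. Return $[f(V_{\hat\jmath})]_b$.

**Proof of the upper bound in Theorem 3.2.** Take $M_0=\lceil(2K(J+1)/\omega^2)^2\rceil$. Call a run on $X^\mu$ *good* if three conditions hold:

- the event of Lemma D.3 holds for $UX^\mu$, the $UV_j$ and the $UG_k$;
- every probe has error at most $\omega$;
- $|f(V_j)-f^\star(V_j)|\le\omega$ for every $j$.

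In a good run, $\delta_{\hat\jmath}\le\min_j\delta_j+4\omega$. Hence
$$
|f(V_{\hat\jmath})-f^\star(X^\mu)|\le C\omega\log^2(1/\omega).
$$
The first condition does not involve $f$. Lemma D.2 and Markov's inequality control the other two, so
$$
\mathbb E\sup_f\frac1m\sum_\mu\Pr(\text{run on }X^\mu\text{ is not good})
\le\pi(\omega)+\omega+\frac{J\Delta}{\omega^2}+o(1).
$$
For all real $y,z$, we have $([y]_b-z)^2\le2\min\{4b^2,(y-z)^2\}+2z^4/b^2$. Also $\mathbb Ef^\star(X)^4\le C$ by (2). The limit superior of the procedure's value in (1) is therefore at most
$$
C/b^2+C\omega^2\log^4(1/\omega)+8b^2(\pi(\omega)+\omega).
$$
Choose $b$, and then $\omega$, to make this less than $\varepsilon$. The procedure uses $2MK(J+1)+1$ queries, and (3) gives the stated bound. ∎

## E. The Query Converse

**Proof of the lower bound in Theorem 3.2.** Suppose $q\le d\Delta/(16\log\kappa)$, which includes $q=0$. We show that $\mathcal E_q(\mathcal C_{\rm att})\ge1/48$ for large $d$.

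**Step 1: A polytope close to the Gaussian.** Let $z^\mu$ be the first token of $X^\mu$, and put $\hat z^\mu=z^\mu/|z^\mu|$ and $T^2=4\log\kappa$. Define
$$
\mathcal K=\{a\in\mathbb R^d:\ |\langle a,\hat z^\mu\rangle|\le T\text{ for all }\mu\}.
$$
For $\gamma=N(0,I_d)$, (T2) gives
$$
\gamma(\mathcal K)\ge(1-\kappa^{-2})^m\ge e^{-2d\Delta/\kappa}.
$$
Apply (T3) to $\gamma$ conditioned on $\mathcal K$. For $x\sim\gamma$, it yields $\mathbb E\operatorname{dist}(x,\mathcal K)^2\le4d\Delta/\kappa$.

Partition $\mathbb R^d$ into cubes of diameter $\sqrt{d\Delta/\kappa}$, and let $I(x)$ be the cube containing $x$. Let $a_I$ be the projection of the center of $I$ onto $\mathcal K$. Projection is 1-Lipschitz, so
$$
\mathbb E|x-a_{I(x)}|^2\le9d\Delta/\kappa .
$$

**Step 2: The hard instance.** Independently of the locations, draw $u\sim N(0,I_d/d)$ and independent $\nu_I\sim N(0,\Delta/4)$, one for each cube. Set
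$$
f^\star(X)=\langle u,x_1\rangle,\qquad f(X)=\langle u,a_{I(x_1)}\rangle+\nu_{I(x_1)} .
$$
Then $\mathbb E\|f-f^\star\|^2\le(1/4+9/\kappa)\Delta$. The event $\mathcal G=\{|u|\le2,\ \|f-f^\star\|^2\le\Delta\}$ thus has probability at least $3/4-o(1)$. On $\mathcal G$, the rule is in $\mathcal C_{\rm att}$ and the predictor is admissible.

**Step 3: The posterior.** Condition on the locations and the procedure's randomness, and run it on $X^\mu$. A query in a previously visited cube gives no information. A query in a new cube returns $\langle u,a_i\rangle$ plus fresh noise, where $a_i\in\mathcal K$ is determined by the earlier answers. Multiplying the likelihoods shows that the posterior of $u$ is Gaussian with precision
$$
\Omega=dI+\frac4\Delta\sum_ia_ia_i^\top .
$$
The posterior variance of $f^\star(X^\mu)$ is therefore
$$
(z^\mu)^\top\Omega^{-1}z^\mu\ge\frac{|z^\mu|^2}{(\hat z^\mu)^\top\Omega\hat z^\mu}\ge\frac{|z^\mu|^2}{d+4qT^2/\Delta}\ge\frac{|z^\mu|^2}{2d}.
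$$
With probability $1-o(1)$, we have $|z^\mu|^2\ge d/2$, and this variance is at least $1/4$. Any output is then within $1/4$ of $f^\star(X^\mu)$ with posterior probability at most $1/\sqrt{2\pi}<0.4$.

It follows that $\mathcal G$ holds and the error exceeds $1/4$ with probability at least $0.35-o(1)$, which exceeds $1/3$ for large $d$. Average over $\mu$. Since $u$ is independent of the locations, the procedure's value in (1) is at least $\frac1{16}\cdot\frac13$. ∎

## F. Proof of the Exact Law for Smooth Rules

### F.1. Truncated Energy of a Feature Expansion

The first lemma has leading constant one, which the exact law requires.

**Lemma F.1.** Let $\Phi_1,\dots,\Phi_m$ be i.i.d. random vectors with $\mathbb E\Phi_1\Phi_1^\top\preceq I$. Put $D=\mathbb E|\Phi_1|^2$ and $\tau=\Delta D/m$. For $b>0$,
$$
\mathbb E\sup_{|w|^2\le\Delta}\frac1m\sum_\mu[\langle w,\Phi_\mu\rangle]_b^2
\le\tau+b\Big(\frac\Delta m\,\mathbb E\big||\Phi_1|^2-D\big|+4\Delta+32\sqrt{\Delta\tau}\Big)^{1/2}.
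$$

*Proof.* Let $y_\mu=[\langle w,\Phi_\mu\rangle]_b$ and $e=\frac1m\sum_\mu y_\mu^2$. Then
$$
e\le\frac1m\sum_\mu y_\mu\langle w,\Phi_\mu\rangle\le\frac{\sqrt\Delta}m\Big|\sum_\mu y_\mu\Phi_\mu\Big|.
$$
Define $S=\max_{c\in[-1,1]^m}\sum_{\mu\ne\nu}c_\mu c_\nu\langle\Phi_\mu,\Phi_\nu\rangle\ge0$. Squaring gives $e^2\le\tau e+b^2V$, where
$$
V=\frac{\Delta}{m^2}\Big(\sum_\mu\big||\Phi_\mu|^2-D\big|+S\Big).
$$
Thus $e\le\tau+b\sqrt V$ for every $w$, and it remains to bound $\mathbb ES$.

For a uniformly random subset $I\subseteq[m]$, each ordered pair $\mu\ne\nu$ has $\mu\in I$ and $\nu\notin I$ with probability $1/4$. Therefore
$$
\mathbb ES\le4\max_I\mathbb E\sup_{v\in Z_I}\sum_{\mu\in I}|\langle v,\Phi_\mu\rangle|,\qquad
Z_I=\Big\{\sum_{\nu\notin I}c_\nu\Phi_\nu:\ |c_\nu|\le1\Big\}.
$$
Condition on the vectors outside $I$. By (T1) and $\mathbb E\Phi_1\Phi_1^\top\preceq I$, the conditional expectation of the supremum is at most
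$$
m\sup_{v\in Z_I}|v|+4\sqrt m\sum_{\nu\notin I}|\Phi_\nu| .
$$
A second application of (T1) gives
$$
\mathbb E\sup_{v\in Z_I}|v|=\mathbb E\sup_{|w|\le1}\sum_{\nu\notin I}|\langle w,\Phi_\nu\rangle|\le m+4\sqrt{mD}.
$$
Hence $\mathbb ES\le4m^2+32m\sqrt{mD}$. Jensen's inequality finishes the proof. ∎

### F.2. The Optimal Filter

**Proposition F.2.** Suppose $d\to\infty$, $\Delta\to0$ and $\lambda_k\to\lambda<\infty$ for a fixed $k\ge0$. Then
$$
\limsup\mathcal E_\infty(\mathcal C_{\rm sm})\le\rho_k(\lambda)^2 .
$$

*Proof.* For $k=0$, return the mean $f_0$. Its root energy is at most $1+\sqrt\Delta$.

For $k\ge1$, define
$$
\beta=1-\sqrt{\frac k{k+1}},\qquad \mathcal Sf=\sum_{j=1}^{k-1}f_j+\beta f_k ,
$$
and return $f_0+[\mathcal Sf(x)]_b$, where $b>1$. With $g=f-f^\star$ and $\bar f=f^\star-f_0^\star$, the pointwise error is at most
$$
\sqrt\Delta+|\bar f|\mathbf 1_{\{|\bar f|>b\}}+|\bar f-\mathcal Sf^\star|+\big|[\mathcal Sg]_{2b}\big|. \tag{5}
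$$

The two middle terms do not depend on $f$, so their expected energies equal their squared $L^2$ norms. Since $\|\bar f\|\le1$, (T4) gives $\mathbb E[\bar f^2\log_+\bar f^2]\le3$. The second term thus has energy at most $3/(2\log b)$. For the third,
$$
\|\bar f-\mathcal Sf^\star\|^2=\frac k{k+1}\|f_k^\star\|^2+\sum_{j>k}\|f_j^\star\|^2\le\frac1{k+1}.
$$

For the last term, let $\Phi$ list the $H_\alpha$ with $1\le|\alpha|<k$ and the $\beta H_\alpha$ with $|\alpha|=k$. Then $\mathcal Sg=\langle w,\Phi\rangle$ with $|w|^2\le\Delta$, and $D=\beta^2D_k+O(n^{k-1})$. So $\tau\to\beta^2\lambda$. Lemma B.2 gives
$$
\frac\Delta m\mathbb E\big||\Phi|^2-D\big|=O(\lambda_k/\sqrt n)\to0 .
$$
By Lemma F.1, the expected worst-case energy of the last term is at most $\beta^2\lambda+o(1)$.

Apply Minkowski's inequality to (5), let $d\to\infty$, and then let $b\to\infty$. The limiting root energy is at most $(k+1)^{-1/2}+\beta\sqrt\lambda=\rho_k(\lambda)$. ∎

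### F.3. A Matching Reflection

**Proposition F.3.** Suppose $d,m\to\infty$, $\Delta\to0$ and $\lambda_k\to\lambda\in(0,\infty]$ for a fixed $k\ge1$. Then
$$
\liminf\mathcal E_\infty(\mathcal C_{\rm sm})\ge\rho_k(\min\{\lambda,1/k\})^2 .
$$

*Proof.* Note that $m/D_k=\Delta/\lambda_k\to0$. Fix $0<\lambda'<\min\{\lambda,1/k\}$ and $0<a<1$, and put $\chi=\sqrt{k\lambda'}<1$.

**Step 1: The two rules.** Let $\Psi_j=D_j^{-1/2}(H_\alpha)_{|\alpha|=j}$. By Lemma B.2, $|\Psi_j(X)|^2$ has mean one and variance $O(1/n)$. Define
$$
e(x)=\big(\sqrt\chi\,\Psi_k(x),\ \sqrt{1-\chi}\,\Psi_{k+1}(x)\big),\qquad
\Sigma=\frac{\Pi}{\sqrt k}+\frac{I-\Pi}{\sqrt{k+1}},
$$
where $\Pi$ projects onto the first block. Put $f_w(x)=a\langle w,\Sigma e(x)\rangle$.

Let $P$ project onto the span of the vectors $e_\mu=e(X^\mu)$. For an independent standard Gaussian $w$, take $f^+=f_w$ and $f^-=f_{(I-2P)w}$. These rules have the same law, each is independent of the locations, and $h=f_{Pw}$. Moreover,
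$$
\mathbb E_X|\nabla f_w|^2=a^2\Big(\chi\frac{|\Pi w|^2}{D_k}+(1-\chi)\frac{|(I-\Pi)w|^2}{D_{k+1}}\Big)\to a^2<1
$$
in probability. Both rules therefore lie in $\mathcal C_{\rm sm}$ with probability tending to one.

**Step 2: They are close in population.** Let $E$ be the matrix with columns $e_\mu$. For $\mu\ne\nu$,
$$
\mathbb E\langle e_\mu,e_\nu\rangle^2=\frac{\chi^2}{D_k}+\frac{(1-\chi)^2}{D_{k+1}}\le\frac1{D_k}.
$$
Hence $\mathbb E\|E^\top E-I\|_F^2\le Cm/n+m^2/D_k=o(m)$.

The singular value decomposition of $E$ shows that $P-EE^\top$ has trace norm at most $\sqrt m\,\|E^\top E-I\|_F$. It follows that
$$
\operatorname{tr}(\Pi P)=\chi\sum_\mu|\Psi_k(X^\mu)|^2+o_P(m)=\chi m+o_P(m).
$$
Given the locations, $|\Pi Pw|^2$ has mean $\operatorname{tr}(\Pi P)$ and variance at most $2m$. Also $\mathbb E|Pw|^2\le m$. Since $m\to\infty$,
$$
\frac{D_k}m\|h\|^2\le\frac{\chi}{km}|\Pi Pw|^2+\frac{D_k}{D_{k+1}}\frac{|Pw|^2}m=\frac{\chi^2}k+o_P(1)=\lambda'+o_P(1).
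$$
As $D_k\Delta/m\to\lambda>\lambda'$, the event $\mathcal G$ of Lemma C.1 has probability tending to one.

**Step 3: They differ at the facts.** Given the locations, $h(X^\mu)$ is a centered Gaussian with standard deviation $a|P\Sigma e_\mu|$. Because $e_\mu$ lies in the range of $P$,
$$
|P\Sigma e_\mu|\ge\frac{\langle e_\mu,\Sigma e_\mu\rangle}{|e_\mu|}\ \xrightarrow{\ P\ }\ \frac\chi{\sqrt k}+\frac{1-\chi}{\sqrt{k+1}}=\rho_k(\lambda').
$$
Write $h(X^\mu)=a|P\Sigma e_\mu|\,N$ with $N$ standard normal. Removing an event of vanishing probability changes $\mathbb EN^2$ by $o(1)$, so
$$
\liminf\mathbb E\big[\mathbf 1_{\mathcal G}h(X^\mu)^2\big]\ge a^2\rho_k(\lambda')^2 .
$$
This expectation is the same for every $\mu$. Apply Lemma C.1, then let $a\uparrow1$ and $\lambda'\uparrow\min\{\lambda,1/k\}$. ∎

### F.4. Conclusion

**Proof of Theorem 3.3 and Corollary 3.4.** By a diagonal argument, it suffices to consider subsequences on which every $\lambda_j$ converges in $[0,\infty]$. Always $\lambda_0\to0$.

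If all the limits are zero, both sides tend to zero, by Proposition F.2 and $\rho_j(0)^2=1/(j+1)$.

Otherwise, let $k\ge1$ be the first index with a positive limit $\lambda$. Then $\lambda_{k+1}\to\infty$. For $n\ge4$, the sequence $D_j/(j+1)^2$ is nondecreasing in $j$. Since $\rho_j(\lambda_j)\ge\sqrt{\lambda_j}/(2j+2)$, the terms with $j>k$ diverge uniformly. Using $\rho_k(1/k)=k^{-1/2}$, we obtain
$$
\inf_j\rho_j(\lambda_j)\to\min\{k^{-1/2},\rho_k(\lambda)\}=\rho_k(\min\{\lambda,1/k\}).
$$
Proposition F.2 gives the upper bound, applied at $k-1$ and, if $\lambda<\infty$, at $k$. Proposition F.3 gives the matching lower bound.

The corollary follows from these limits because $D_j\asymp d^j$ for each fixed $j$. ∎
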